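\documentclass[aps,pre]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Iteration Cost of Spectral Clustering with the Bethe Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bethe Hessian was proposed as a symmetric, and therefore cheaper,
substitute for the non-backtracking operator in community detection. We
determine how many iterations it needs under unpreconditioned Krylov methods,
such as the Lanczos algorithm, with a Gaussian start. In the sparse stochastic
block model with two equal groups, for fixed parameters above the detection
threshold, there is a sharp transition at
$(\log n)^{3/2}/(4\sqrt{\eta\log\log n})$ iterations, where $-\eta$ is the
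limit of the informative eigenvalue. Before it, no vector of the Krylov space
is correlated with the groups. The non-backtracking operator needs only
$O(\log n)$ iterations, so the Bethe Hessian is slower by an unbounded factor.
On every graph with a power-law degree sequence of exponent $\gamma>3$, and for
any fixed regularizer, the lower bound becomes $n^{1/(2\gamma-1)-o(1)}$. This
exponent is attained for a bounded, isolated eigenvalue at the bottom of the
spectrum. In the block model, preconditioning restores the order $\log n$, but
no bounded symmetric matrix given by a local rule on the vertices and edges has
a better asymptotic convergence factor than the non-backtracking operator.
\end{abstract}

\maketitle

An algorithm for finding communities in a large sparse graph is judged on how
weak a signal it detects and on how much work it does. The usual test is the
stochastic block model (SBM). We take $n$ vertices with labels
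$\sigma_i=\pm1$, half of each sign, and join each pair independently, with
probability $c_{\rm in}/n$ if the labels agree and $c_{\rm out}/n$ otherwise.
The constants $c_{\rm in},c_{\rm out}>0$ are fixed. With
$c=(c_{\rm in}+c_{\rm out})/2$ and $\mu=(c_{\rm in}-c_{\rm out})/2$, the labels
can be estimated better than by chance exactly when
\begin{equation}\label{KS}
\mu^2>c ,
\end{equation}
as predicted in \cite{DKMZ} and proved in \cite{Mas,MNS}.

Two sparse matrices are commonly used to reach this threshold. One is the
non-backtracking operator $B$ \cite{KMM,BLM}, which is not symmetric and acts on
directed edges. The other is the Bethe Hessian
\begin{equation}\label{BH}
H(r)=(r^2-1)I-rA+D ,
\end{equation}
where $A$ is the adjacency matrix and $D$ the diagonal matrix of the degrees
$d_i$. Saade, Krzakala and Zdeborov\'a \cite{SKZ} argued that it detects
communities as well as $B$ does, and that it costs less because it is smaller
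and symmetric. The first claim is now a theorem for the SBM, through the work
of Stephan and Zhu \cite{SZ} and of Dong and McKenzie \cite{DM1,DM2}.

The second claim motivates these later papers too, but to our knowledge it has
not been analyzed. There is a reason to doubt it. The Bethe Hessian keeps the
vertices of high degree away from the informative end of its spectrum by
sending their eigenvalues to the other end. There they no longer affect the
answer, but an iterative eigensolver still has to filter them out. This does
not settle the matter, because such vertices are rare, and the Lanczos algorithm
disposes of a few large eigenvalues, or of a few tight clusters, at little cost.

Here we compute the cost. In the SBM we find the number of iterations to
leading order, and it exceeds that of $B$ by a factor that diverges with $n$. On
scale-free graphs the number of iterations is a power of $n$, whose exponent we
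determine. The lower bounds concern algorithms that start from Gaussian vectors,
multiply by $H(r)$ and take linear combinations. The coefficients of these
combinations are arbitrary, and may even depend on the hidden labels.

Sec.~\ref{sec:results} states the results. Sec.~\ref{sec:previous} relates them
to earlier work and derives the upper bounds for the SBM. In
Sec.~\ref{sec:spectrum} we locate many eigenvalues of the Bethe Hessian with
high precision, and in Sec.~\ref{sec:lower} we use them to prove the lower
bound. Sec.~\ref{sec:power} treats scale-free networks, and
Sec.~\ref{sec:other} other symmetric operators.

\section{The cost of clustering with the Bethe Hessian}
\label{sec:results}

Let $M$ be a square matrix and $x^1,\dots,x^b$ independent standard Gaussian
vectors, independent of the graph and its labels. The Krylov space of depth $k$
is
\[
\mathcal K_k(M)=\Big\{\sum_{a=1}^b p_a(M)x^a:\ \deg p_a\le k\Big\},
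\]
where the $p_a$ are real polynomials. We write $\Pi$ for the orthogonal
projection onto it, and $x=x^1$ when $b=1$. This space contains everything that
$k$ rounds of multiplication can produce in the power method, subspace
iteration, Chebyshev filtering, or the Lanczos and Arnoldi algorithms, with or
without blocks and restarts. The largest correlation with the labels that it
offers is
\[
\max_{0\ne v\in\mathcal K_k(M)}\frac{|\langle v,\sigma\rangle|}{\|v\|\sqrt n}
=\frac{\|\Pi\sigma\|}{\sqrt n}.
\]
Arithmetic is exact throughout. Limits of random quantities are in probability,
and w.h.p.\ means with probability tending to one.

For the SBM we assume (\ref{KS}), which implies $c>1$, and set $r=\sqrt c$. As
in \cite{SKZ}, we use $H=H(r)$ if $\mu>0$ and $H=H(-r)$ if $\mu<0$. This matrix
has an informative unit eigenvector $u_*$, whose eigenvalue tends to a constant
$-\eta<0$. Likewise $B$ has an informative unit eigenvector $\xi_*$, whose
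eigenvalue tends to $\mu$. Both facts are recalled in Sec.~\ref{sec:previous}.
Put
\[
k_H=\frac{(\log n)^{3/2}}{4\sqrt{\eta\log\log n}},\qquad
k_B=\frac{\log n}{\log(\mu^2/c)} .
\]

\begin{theorem}\label{thm:sbm}
Consider the SBM with $\mu^2>c$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $M=H$, $b=n^{o(1)}$ and $k\le(1-\epsilon)k_H$, then
$\|\Pi\sigma\|/\sqrt n\to0$ and $\|\Pi u_*\|\to0$.
\item[(b)] If $M=H$, $b=1$ and $k\ge(1+\epsilon)k_H$, then $\|\Pi u_*\|\to1$,
and one of the Ritz vectors computed by the Lanczos algorithm is within $o(1)$
of $\pm u_*$.
\item[(c)] If $M=B$, $b=1$ and $k\ge(1+\epsilon)k_B$, then $\|\Pi\xi_*\|\to1$.
\end{enumerate}
Parts (a) and (b) also hold when $H$ and $\sigma$ are restricted to the giant
component.
\end{theorem}

A multiplication by either matrix takes $\Theta(n)$ operations, since
$(Bx)_{i\to j}=\sum_{l\sim j}x_{j\to l}-x_{j\to i}$. With these solvers, the
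Bethe Hessian thus needs more matrix-vector work than $B$ by a factor of order
at least $\sqrt{\log n/\log\log n}$.

The effect is much stronger when the degrees are broadly distributed. Fix
$\gamma>3$ and let $\zeta=1/(2\gamma-1)$. We say that a sequence of $n$-vertex
graphs has \emph{power-law degrees of exponent $\gamma$} if
$\sum_id_i^2=O(n)$ and, for each fixed $\delta>0$, uniformly in $y$,
\begin{align}
\#\{i:d_i\ge y\}&\le n^{1+o(1)}y^{1-\gamma} &&(y\ge1),\label{PL1}\\
\#\{i:y\le d_i\le y+\sqrt y\}&\ge n^{1-o(1)}y^{1/2-\gamma}
&&(n^\delta\le y\le n^{2\zeta-\delta}).\label{PL2}
\end{align}
These conditions hold w.h.p.\ for degrees sampled independently from a law
with $\Pr[d]\asymp d^{-\gamma}$. Nothing is assumed about the placement of the
edges.

\begin{theorem}\label{thm:power}
Consider any sequence of graphs with power-law degrees of exponent $\gamma>3$.
Fix $r\in\R$ and $\epsilon\in(0,\zeta)$, and take $M=H(r)$ and $b=1$. Let
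$\sigma\in\{\pm1\}^n$ be any labeling and $u$ any unit eigenvector with
eigenvalue $\lambda=O(1)$, both chosen independently of $x$.
\begin{enumerate}
\item[(a)] If $k\le n^{\zeta-\epsilon}$, then $\|\Pi\sigma\|/\sqrt n\to0$ and
$\|\Pi u\|\to0$.
\item[(b)] Suppose that $\lambda$ is simple, has $O(1)$ eigenvalues below it,
and stays at distance $\Omega(1)$ from the rest of the spectrum. If
$k\ge n^{\zeta+\epsilon}$, then $\|\Pi u\|\to1$.
\end{enumerate}
\end{theorem}

One may hope that another symmetric matrix does better than $B$. A
\emph{bounded local rule} assigns to every finite graph a real symmetric matrix
$M$, supported on the diagonal and the edges. Each entry is determined by the
isomorphism type of a ball of fixed radius around its vertex or edge, and
$\|M\|$ is bounded over all graphs. Normalized and regularized Laplacians are
examples, as is $H(r)$ after the edges at all vertices above a fixed degree have
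been removed.

\begin{theorem}\label{thm:local}
Apply a bounded local rule to the SBM with $\mu^2>c$, and let $S$ be the
support of the limiting spectral distribution of $M$. Suppose that, for
constants $\lambda$ and $q>0$, w.h.p.\ $M$ has a unit eigenvector $u$ with
eigenvalue $\lambda+o(1)$ and $|\langle u,\sigma\rangle|\ge q\sqrt n$. Then
every real polynomial $p$ satisfies
\begin{equation}\label{speed}
|p(\lambda)|\le\big(|\mu|/\sqrt c\big)^{\deg p}\max_S|p| .
\end{equation}
\end{theorem}

For $B$, the bulk lies in the disk of radius $\sqrt c+o(1)$, and the plain
power method already gains the factor $|\mu|/\sqrt c$ per step. By
(\ref{speed}), no polynomial acceleration of a bounded local rule gains more
over its own bulk. Unlike the first two theorems, this one bounds the
asymptotic convergence factor, and not the number of iterations at finite $n$.

\section{Upper bounds and relation to previous works}
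\label{sec:previous}

\subsection{Relation with the theory of Krylov methods}

With a random start and a relative spectral gap $g$, the Lanczos algorithm needs
$O(\log n/\sqrt g)$ iterations \cite{KW}. Matching lower bounds for this and
related problems hold even against general matrix-vector queries
\cite{SER,BN,DEM}. They are proved for dense, rotationally invariant matrices
chosen to be hard, and say nothing about a given sparse graph. For a given
matrix the gap bound can be far from the truth, because convergence depends on
the whole spectrum \cite{AL,Kui}. Theorem~\ref{thm:power} is an instance. When
the largest degree is of order $n^{1/(\gamma-1)}$, the gap bound gives the
exponent $1/(2\gamma-2)$, whereas the true one is $1/(2\gamma-1)$. Our upper
bounds use the classical polynomials of this literature. The lower bounds are
the main contribution.

\subsection{The outliers of the Bethe Hessian}

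We use the following consequence of \cite[Thm.~2.1]{DM1} and
\cite[Thm.~2.2]{DM2}. Under (\ref{KS}), $H$ has an eigenvalue
$\lambda_*\to-\eta<0$, with a unit eigenvector $u_*$ such that
$|\langle u_*,\sigma\rangle|/\sqrt n$ has a positive limit. If $\mu>0$ there is
a second outlier $\lambda_0\to-\eta_0<-\eta$, with unit eigenvector $u_0$. For
each fixed $\delta>0$, w.h.p.\ all other eigenvalues are at least $-\delta$.
Since $\lambda_*$ is simple, $u_*$ is supported on one component, and its
correlation with $\sigma$ forces this to be the giant one.

Set $\Delta=\log n/\log\log n$, so that $k_H=\frac14\sqrt{\Delta/\eta}\,\log n$.
The largest degree is w.h.p.\ at most $(1+o(1))\Delta$, by a union bound. Also
$\|A\|=O(\sqrt\Delta)$, by \cite{KS} applied to an Erd\H{o}s--R\'enyi graph
containing ours. Hence $\|H\|\le(1+o(1))\Delta$. We write $T_j$ for the
Chebyshev polynomials, and recall that
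\begin{equation}\label{cheb}
T_j(1+2t)=\cosh\big(2j\operatorname{arsinh}\sqrt t\,\big)\le e^{2j\sqrt t}
\qquad(t\ge0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sbm}(b)]
Let $p(y)$ be $T_{k-1}$ transported to the interval
$[-\delta,(1+\delta)\Delta]$, multiplied by $y-\lambda_0$ if $\mu>0$. For small
$\delta$, the equality in (\ref{cheb}) gives
$|p(\lambda_*)|\ge n^{1/2+\epsilon/3}$, while $|p|=O(\Delta)$ at all other
eigenvalues. W.h.p.\ $\|x\|\le2\sqrt n$ and
$|\langle x,u_*\rangle|\ge1/\log n$. After normalization, $p(H)x$ is then
within $n^{-\epsilon/4}$ of $\pm u_*$. If $\mu>0$, the factor $y-\lambda_*$
gives $u_0$ in the same way.

The Ritz vectors are the eigenvectors of the compression of $H$ to
$\mathcal K_k(H)$. The vectors just found have residual $o(1)$, so the
compression has an eigenvalue near each outlier. By interlacing it has no other
eigenvalue below $-\delta$. Its eigenvector with eigenvalue near $\lambda_*$ is
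therefore within $o(1)$ of $\pm u_*$. The proof on the giant component is the
same.
\end{proof}

\subsection{Relation with the non-backtracking operator}

Under (\ref{KS}), the two eigenvalues of $B$ of largest modulus are w.h.p.\ real
and simple, and satisfy $\beta_0\to c$ and $\beta_*\to\mu$ \cite{BLM}. The
labels are estimated from the eigenvector $\xi_*$ of $\beta_*$. As $B$ is not
normal, we need the norm estimate from which these facts are derived in
\cite{BLM,SM}. For each small fixed $\kappa>0$ there are $\ell\sim\kappa\log n$
and a constant $C$ such that w.h.p.
\begin{equation}\label{BLM}
\big\|B^\ell-U\operatorname{diag}(c^\ell,\mu^\ell)V^{\sf T}\big\|
\le(\log n)^Cc^{\ell/2},
\end{equation}
where $U,V$ have two columns, $V^{\sf T}U=I$ and $\|U\|,\|V\|\le(\log n)^C$.

\begin{proof}[Proof of Theorem~\ref{thm:sbm}(c)]
The resolvent of the rank-two matrix in (\ref{BLM}) is
\[
U\operatorname{diag}\big((z-c^\ell)^{-1},(z-\mu^\ell)^{-1}\big)V^{\sf T}
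+(I-UV^{\sf T})/z .
\]
On the circle $|z|=(\log n)^{3C+1}c^{\ell/2}$ its norm is
$O((\log n)^{2C}/|z|)$. By a Neumann series, the resolvent of $B^\ell$ obeys the
same bound, and $B^\ell$ has exactly two eigenvalues outside the circle. If $P$
is the spectral projector on the others, Cauchy's formula gives
$\|B^{j\ell}P\|\le n^{o(1)}c^{j\ell/2}$ for bounded $j$. Since
$\|B\|=O(\Delta)$,
\[
(B-\beta_0)B^{j\ell}x=(\beta_*-\beta_0)\beta_*^{j\ell}\langle\chi,x\rangle\xi_*
+O\big(n^{1/2+o(1)}c^{j\ell/2}\big).
\]
Here $\chi$ is the left eigenvector with $\langle\chi,\xi_*\rangle=1$. Thus
$\|\chi\|\ge1$, and w.h.p.\ $|\langle\chi,x\rangle|\ge1/\log n$. For small
$\kappa$ we can choose $j$ with $(1+\epsilon/2)k_B\le j\ell\le(1+\epsilon)k_B-1$.
The first term then exceeds the second by a factor $n^{\epsilon/4-o(1)}$.
\end{proof}

\section{The fine spectrum of the Bethe Hessian}
\label{sec:spectrum}

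A vertex of large degree $d$ creates an eigenvalue close to $d+2c-1$. If these
values were exact, $\Delta$ roots would annihilate all of them, and $\Delta$ is
much smaller than $k_H$. The lower bound therefore depends on how these clusters
split. We show that each contains many distinct eigenvalues, and that the lower
part of the spectrum is finely filled with eigenvalues of almost linear
multiplicity. Set
\[
L=\log\Delta,\qquad Y=L^8,\qquad \omega=e^{-L^3},\qquad
w_0=L^{-8},\qquad w_1=2r^2+r+3 .
\]

\begin{proposition}\label{prop:cells}
Fix $\delta\in(0,1/2)$. There is a deterministic family of $\Delta^{O(1)}$
closed intervals of length $2\omega$, called cells, such that w.h.p.\ the
following holds for the restriction of $H$ to the giant component.
\begin{enumerate}
\item[(i)] Every interval of length $w_0$ in $[\delta,Y]$ contains at least
$\Delta^2$ cells, at mutual distance at least $\omega$, each holding at least
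$n^{1-o(1)}$ eigenvalues.
\item[(ii)] Every interval of length $w_1$ in $[Y,(1-\delta)\Delta]$ contains at
least $\Delta^2$ cells, at mutual distance at least $\omega$, each holding at
least $n^{\delta/2}$ eigenvalues.
\end{enumerate}
\end{proposition}

The eigenvalues come from small trees hanging from the giant component, a
mechanism familiar in quantum percolation \cite{CCFST}. Our trees are
caterpillars, which Shearer \cite{She} used to approximate prescribed spectral
radii. To pass from approximate eigenvectors to eigenvalues we use a simple
count.

\begin{lemma}\label{lem:count}
Let $M$ be symmetric and $\rho>0$. If $f_1,\dots,f_X$ are orthonormal and
$\|(M-\lambda)f_i\|\le\rho/2$ for all $i$, then $M$ has at least $3X/4$
eigenvalues in $[\lambda-\rho,\lambda+\rho]$.
\end{lemma}

\begin{proof}
The spectral projector $P$ of this interval satisfies $\|f_i-Pf_i\|\le1/2$, so
$\operatorname{tr}P\ge\sum_i\|Pf_i\|^2\ge3X/4$.
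\end{proof}

\subsection{Caterpillars}

Take a path $v_1,\dots,v_{N+\ell}$, where now $\ell=\lceil L^3\rceil$. Attach
$a$ leaves to each of $v_1,\dots,v_N$, which form the \emph{head}. Attach $a_i$
leaves to $v_{N+i}$ for $1\le i\le\ell$, which gives the \emph{tail}. The root
$v_{N+\ell}$ is joined to the rest of the graph by one edge, and no other edge
leaves the tree. We work with $H(r)$. Changing signs on one side of the
bipartition of the tree gives the same conclusions for $H(-r)$.

For $\lambda\ne r^2$, the eigenvalue equation at a leaf says that its value is
$r/(r^2-\lambda)$ times that of its neighbor. Eliminate the leaves, and write
$f_i$ for the value at $v_i$. If $v_i$ carries $e$ leaves, its equation becomes
\begin{equation}\label{rec}
f_{i-1}+f_{i+1}=U_e(\lambda)f_i,\qquad
U_e(\lambda)=\frac1r\Big(r^2+1-\lambda+\frac{e\lambda}{\lambda-r^2}\Big).
\end{equation}
The convention $f_0=f_1/r$ accounts for the smaller degree of $v_1$. Solving
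(\ref{rec}) along the head determines the ratio $F(\lambda)=f_{N+1}/f_N$.

The head will fix the approximate position of an eigenvalue, and the tail its
further digits. Call a closed interval $J\not\ni r^2$ \emph{admissible} for the
head and for two integers $a',a''\ge0$ if, on $J$,
\begin{itemize}
\item $F$ is finite, takes both values $\pm1/2$, and $|F'|\le\Delta$;
\item $10\le|U_e|\le\Delta$ and $|U_e'|\le\Delta$ for $e\in\{a',a''\}$, and
$|U_{a'}-U_{a''}|\ge1$.
\end{itemize}

\begin{lemma}\label{lem:digits}
Let $J$ be admissible and $n$ large. There are at least $\Delta^2$ tails with
all $a_i\in\{a',a''\}$, and associated points $\lambda\in J$ at mutual distance
at least $3\omega$, such that each of these caterpillars supports a unit vector
$f$ with $\|(H-\lambda)f\|\le\omega/2$.
\end{lemma}

\begin{proof}
Choose $a_i\in\{a',a''\}$ freely for $i\le\lceil3L\rceil$, and put $a_i=a'$
afterwards. This gives at least $2^{3L}\ge\Delta^2$ tails. For each, define
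functions on $J$ by
\[
g_{\ell+1}=0,\qquad g_i=\frac1{U_{a_i}-g_{i+1}} .
\]
Downward induction gives $(\Delta+1)^{-1}\le|g_i|\le1/9$ and $|g_i'|\le\Delta$
for $i\le\ell$. By continuity there is $\lambda\in J$ with
$F(\lambda)=g_1(\lambda)$. Extend the solution on the head by
$f_{N+i}=g_i(\lambda)f_{N+i-1}$, then to the leaves, and by zero outside the
tree. The eigenvalue equation holds at every vertex except the outside neighbor
of the root. There the error is
$r|f_{N+\ell}|\le r9^{-\ell}\|f\|\le\omega\|f\|/2$.

Mark the quantities of a second tail with a tilde. We have
\[
g_i-\tilde g_i=g_i\tilde g_i\,
\big(U_{\tilde a_i}-U_{a_i}+g_{i+1}-\tilde g_{i+1}\big).
\]
At the first index where the tails differ, the bracket has modulus at least
$7/9$. At the earlier indices it equals $g_{i+1}-\tilde g_{i+1}$. Hence
$|g_1-\tilde g_1|\ge\frac79(\Delta+1)^{-2\lceil3L\rceil}=e^{-O(L^2)}$ on $J$.
The function $F-\tilde g_1$ is $2\Delta$-Lipschitz, vanishes at
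$\tilde\lambda$, and equals $g_1-\tilde g_1$ at $\lambda$. So
$|\lambda-\tilde\lambda|\ge e^{-O(L^2)}\ge3\omega$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cells}}

Constants in this proof may depend on $c_{\rm in}$, $c_{\rm out}$ and $\delta$.

\emph{Heads for large eigenvalues.} For an integer $a\in[Y,(1-\delta)\Delta]$,
take $N=1$, $a'=0$ and $a''=\lceil r\rceil$. Then
\[
rF(\lambda)=rU_a(\lambda)-1=a-\lambda+r^2+\frac{ar^2}{\lambda-r^2}.
\]
On $J=[a,a+2r^2+r]$, the function $F$ goes from at least $2r$ to at most $-1$,
with bounded derivative. There $U_{a'}$ and $U_{a''}$ are $-a/r+O(1)$, have
bounded derivatives, and differ by at least $1$. So $J$ is admissible, and the
caterpillars have $a+O(L^3)$ vertices. Every interval as in (ii) contains one of
these $J$, at distance at least $1$ from its ends.

\emph{Heads for small eigenvalues.} Let $y\in[\delta,Y]$ be a multiple of
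$w_0/10$ with $|y-r^2|\ge w_0/10$. We first find $a=O(1+y)$ with
$|U_a(y)|\le3/2$. If $|r^2+1-y|\le3r/2$, take $a=0$. Otherwise note that
$U_a(y)$ is an arithmetic progression in $a$, with step $y/(r(y-r^2))$.
\begin{itemize}
\item If $y>r^2+1+3r/2$, it starts below $0$, and its step lies in $[1/r,5/3]$.
\item If $y<r^2+1-3r/2$, it starts above $0$, and its step lies in
$[-2,-\delta/r^3]$, because $r^2-y>r/2$.
\end{itemize}
In both cases it visits $[-1,1]$ after $O(1+y)$ steps.

When $a\ne0$ we have $|y-r^2|\ge1/2$. So, in a neighborhood of $y$ of fixed
size, $-U_a'=(1+ar^2/(\lambda-r^2)^2)/r$ lies between $1/r$ and a constant. In a
smaller neighborhood of fixed size we can write $U_a=2\cos\varphi$, with
$|\cos\varphi|\le7/8$ and $1/(2r)\le d\varphi/d\lambda\le O(1)$. The solution of
(\ref{rec}) on the head is $f_i=\sin(i\varphi+\psi)$, where
$\psi=\arctan\big(\sin\varphi/(r-\cos\varphi)\big)$. Therefore
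\[
F=\cos\varphi+\sin\varphi\,\cot(N\varphi+\psi).
\]
Take $N=\lceil L^9\rceil$. As $\lambda$ runs over $[y,y+8\pi r/N]$, the phase
$N\varphi+\psi$ increases by at least $3\pi$, so $F$ runs through a full branch
from $+\infty$ to $-\infty$. Choose a subinterval $J$ on which $|F|\le1/2$ and
both values $\pm1/2$ are taken. The cotangent is bounded on $J$, so
$|F'|=O(N)$ there.

Take $a'=N$ and $a''=2N$. On $J$ we have $\lambda\le Y+1$ and
$|\lambda-r^2|\ge w_0/20$, and $|\lambda/(\lambda-r^2)|$ is bounded below. Thus
$|U_{a'}|$, $|U_{a''}|$ and $|U_{a'}-U_{a''}|$ are $\Omega(L^9)$, while these
functions and their derivatives are at most $L^{O(1)}$. So $J$ is admissible,
and the caterpillars have $L^{O(1)}$ vertices. Every interval as in (i) contains
one of the points $y$ at distance at least $w_0/10$ from its ends. It then
contains the corresponding $J$ with a margin larger than $\omega$.

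\emph{Counting copies.} The cells are the intervals
$[\lambda-\omega,\lambda+\omega]$ given by Lemma~\ref{lem:digits} for all these
heads. There are $\Delta^{O(1)}$ of them. By Lemma~\ref{lem:count}, it remains
to find enough disjoint copies of each caterpillar hanging from the giant
component.

Reserve a set $W$ of $\lfloor\alpha n\rfloor$ vertices with label $+1$, and
reveal the graph on the other vertices. For a small constant $\alpha$ this graph
is still supercritical. By \cite{BJR}, w.h.p.\ it has a component $\mathcal C$
of linear size, which lies in the unique giant component of the whole graph.
Condition on the revealed graph, and consider a caterpillar with $t=O(\Delta)$
vertices. Fix one copy of it on each $t$-subset of $W$. Call the subset good if
the edges meeting it are exactly those of this copy, together with one edge from
the root to $\mathcal C$. This has probability
$\pi_t\ge(c_{\rm in}/n)^{t-1}e^{-O(t)}$, so the number $X$ of good subsets
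satisfies
\[
\E X\ge(|W|/t)^t\pi_t\ge n\,t^{-t}e^{-O(t)} .
\]
This is $n^{1-o(1)}$ when $t=L^{O(1)}$, and at least $n^{\delta-o(1)}$ when
$t\le(1-\delta)\Delta+O(L^3)$.

Distinct good subsets are disjoint, being components of the graph induced on
$W$. Two disjoint subsets are both good with probability
$\pi_t^2(1-c_{\rm in}/n)^{-t^2}$. Chebyshev's inequality gives
$\Pr[X<\E X/2]\le4/\E X+O(t^2/n)$, and a union bound over the cells ends the
proof. \qed

\section{The lower bound in the block model}
\label{sec:lower}

The plan is as follows. If a vector of the Krylov space has norm one, its
polynomials must be small somewhere in every cell. We deduce that they are
small on a long interval, and hence at the informative eigenvalue.

\subsection{Two lemmas}

The first lemma reduces the problem to an inequality for polynomials. Write
$p=(p_1,\dots,p_b)$ and $v_p=\sum_ap_a(M)x^a$, and let $|\cdot|$ be the
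Euclidean norm on $\R^b$. For symmetric $M$, fix an orthonormal basis of
eigenvectors $e_i$ with eigenvalues $\theta_i$. The vectors
$x_i=(\langle e_i,x^a\rangle)_{a\le b}$ are independent standard Gaussians, and
\begin{equation}\label{coord}
\langle e_i,v_p\rangle=\langle p(\theta_i),x_i\rangle .
\end{equation}

\begin{lemma}\label{lem:lev}
Let $M$ be symmetric of size at most $n$, let $b=n^{o(1)}$, and fix $\kappa>0$
and an interval $\mathcal E$. Suppose that w.h.p.
\begin{equation}\label{key}
|p(\lambda)|\le n^{-\kappa}\|v_p\|\qquad
\text{for all $\lambda\in\mathcal E$ and all $p$ of degree at most $k$.}
\end{equation}
Let $f$ be independent of the $x^a$, with $\|f\|\le1$, and lie in the spectral
subspace of $\mathcal E$. Then $\|\Pi f\|\to0$.
\end{lemma}

\begin{proof}
W.h.p.\ $\max_i|x_i|\le n^{\kappa/2}$. Together with (\ref{coord}) and
(\ref{key}), this gives $\|\Pi e_i\|\le n^{-\kappa/2}$ whenever
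$\theta_i\in\mathcal E$. Now replace each $x_i$ by $s_ix_i$, with independent
uniform signs $s_i$. The law of the starting vectors is unchanged, and
$\langle e_i,\Pi e_j\rangle$ is multiplied by $s_is_j$. The average of
$\|\Pi f\|^2=\langle f,\Pi f\rangle$ over the signs is thus
$\sum_i\langle f,e_i\rangle^2\|\Pi e_i\|^2\le n^{-\kappa}$.
\end{proof}

The second lemma bounds a polynomial on a long interval by its values at a few
points near its maximum.

\begin{lemma}\label{lem:interp}
Let $P$ be a real polynomial of degree at most $K$, where $K\ge1$. Let the
maximum of $|P|$ on an interval $\mathcal I$ be attained in a subinterval of
length $w$. Suppose that this subinterval contains points $z_1,\dots,z_m$ at
mutual distance at least $\omega$, with $m\ge4K\sqrt{w/|\mathcal I|}$. Then
\[
\max_{\mathcal I}|P|\le2m\,(w/\omega)^{m-1}\max_j|P(z_j)| .
\]
\end{lemma}

\begin{proof}
V.~Markov's inequality \cite{Riv} gives
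$\max_{\mathcal I}|P^{(m)}|\le(2K^2/|\mathcal I|)^m\max_{\mathcal I}|P|/(2m-1)!!$.
On the subinterval, $P$ therefore differs from its Lagrange interpolant at the
$z_j$ by at most
\[
\frac{w^m}{m!}\max_{\mathcal I}|P^{(m)}|
\le\frac{(4wK^2/|\mathcal I|)^m}{(2m)!}\max_{\mathcal I}|P|
\le\Big(\frac{e^2}{16}\Big)^m\max_{\mathcal I}|P|
\le\frac12\max_{\mathcal I}|P| .
\]
The interpolant is at most $m(w/\omega)^{m-1}\max_j|P(z_j)|$ in modulus there.
Evaluate both at the maximum point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sbm}(a)}

Let $M$ be $H$ or its restriction to the giant component.
Proposition~\ref{prop:cells} applies to both. Fix $R>0$, and choose
$\delta\in(0,1/2)$ so small that
\begin{equation}\label{delta}
(1-\epsilon)\sqrt{\frac{\eta+2\delta}{\eta(1-\delta)}}\le1-\frac\epsilon2 ,
\end{equation}
and $\eta+\delta<\eta_0$ if $\mu>0$. The first three steps prove (\ref{key}) for
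$\mathcal E=[-\eta-\delta,R]$.

\emph{Step 1: small values in every cell.} Consider a cell holding
$X\ge n^{\delta/2}$ eigenvalues. We claim that w.h.p., for all such cells and
all $p$ of degree at most $k$,
\begin{equation}\label{cell}
\|v_p\|^2\ge\frac X8\,\min_{z\in\rm cell}|p(z)|^2 .
\end{equation}
For $b=1$ this is the concentration of a $\chi^2$ variable. In general we use
the small-ball argument of \cite{KM}. For fixed $p$, the $X$ events
$\langle p(\theta_i),x_i\rangle^2\ge|p(\theta_i)|^2/4$ are independent, and each
has probability above $0.6$. They are sign conditions on $X$ quadratic
polynomials in the $b(k+1)=n^{o(1)}$ coefficients of $p$. By Warren's bound
\cite{War}, they form at most $O(X)^{b(k+1)}$ patterns as $p$ varies.
Symmetrization and Hoeffding's inequality then bound the expected supremum over
$p$ of the deviation of their frequency from its mean by
$O(\sqrt{b(k+1)\log X/X})\le n^{-\delta/5}$. So, outside an event of
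probability $O(n^{-\delta/5})$, at least half of them occur for every $p$. A
union bound over the cells gives (\ref{cell}).

Now let $\|v_p\|\le1$, and fix a coordinate $p_a$. Each cell in part (i) of the
proposition contains a point where $|p_a|\le n^{-1/2+o(1)}$. Each cell in part
(ii) contains a point where $|p_a|\le1$.

\emph{Step 2: damping the top of the spectrum.} The second of these bounds is
weak, and we compensate with a polynomial of negligible degree. Let
$j=\lceil k_H/\sqrt L\rceil$ and
\[
h(y)=T_j\Big(\frac{\Delta+Y-2y}{\Delta-Y}\Big)\Big/\,
T_j\Big(\frac{\Delta+Y}{\Delta-Y}\Big).
\]
The denominator is at least $\frac12e^{2j\sqrt{Y/\Delta}}$, so
\begin{equation}\label{damp}
|h|\le\exp\big(-\Omega(L^{7/2}\log n)\big)\qquad\text{on }[Y,\Delta].
\end{equation}
To the left of $Y$, the function $h$ is positive and decreasing, with $h(0)=1$
and $|h'/h|\le j/\sqrt{(Y-y)(\Delta-y)}$. Hence $h\le1$ on $[0,Y]$, and
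$h\ge n^{-o(1)}$ on $\mathcal E$. Put $P=p_ah$. Its degree is at most
$K=\lfloor(1-\epsilon)k_H\rfloor+j=(1-\epsilon+o(1))k_H$.

\emph{Step 3: from the cells to the outlier.} Let $y_*$ maximize $|P|$ on
$\mathcal I=[\delta,(1-\delta)\Delta]$. We apply Lemma~\ref{lem:interp} to a
subinterval of length $w$ containing $y_*$, with
$m=\lceil4K\sqrt{w/|\mathcal I|}\,\rceil=O(\sqrt w\log n)$. For $w=w_0$ or
$w=w_1$ we have $m\le\Delta^2$, so Proposition~\ref{prop:cells} and Step~1 supply
enough points.

If $y_*\le Y$, take a subinterval of $[\delta,Y]$ of length $w_0$. Then
$m=O(L^{-4}\log n)$, and
\[
\max_{\mathcal I}|P|\le e^{O(mL^3)}n^{-1/2+o(1)}=n^{-1/2+o(1)} .
\]
If $y_*>Y$, take a subinterval of $[Y,(1-\delta)\Delta]$ of length $w_1$. By
(\ref{damp}),
\[
\max_{\mathcal I}|P|\le\exp\big(O(L^3\log n)-\Omega(L^{7/2}\log n)\big)\le1/n .
\]
In both cases $\max_{\mathcal I}|P|\le n^{-1/2+o(1)}$.

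Outside an interval, no polynomial bounded by $1$ on it exceeds the Chebyshev
polynomial of the same degree in modulus \cite{Riv}. Every $\lambda\in\mathcal E$
is within $\eta+2\delta$ of $\mathcal I$. So (\ref{cheb}) and (\ref{delta}) give
\[
|p_a(\lambda)|=\frac{|P(\lambda)|}{h(\lambda)}
\le n^{-1/2+o(1)}\exp\Big(2K\sqrt{\frac{\eta+2\delta}{|\mathcal I|}}\Big)
\le n^{-\epsilon/4+o(1)} .
\]
All these bounds are uniform in $p$ and $a$. As $b=n^{o(1)}$, (\ref{key}) holds
with $\kappa=\epsilon/5$, and Lemma~\ref{lem:lev} gives $\|\Pi u_*\|\to0$.

\emph{Step 4: the labels.} Split $\sigma/\sqrt n$ into its spectral components
below $\mathcal E$, in $\mathcal E$, and above $\mathcal E$. The projection of
the middle one tends to zero by Lemma~\ref{lem:lev}. The upper one has norm at
most $\|H\sigma\|/(R\sqrt n)=O(1/R)$, since w.h.p.\ $\sum_id_i^2=O(n)$, and $R$
is arbitrary. The lower one is absent if $\mu<0$. If $\mu>0$, its norm is at
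most $|\langle u_0,\sigma\rangle|/\sqrt n$, and it remains to show that this
tends to zero.

Let $\nu_\pm$ be the spectral measures of $H$ at the vectors
$(\one\pm\sigma)/(2\sqrt n)$. Their moments are averages of local functions of
the labeled graph. By local convergence and the symmetry between the groups,
they have the same deterministic limits. For a symmetric matrix $Z$ with
nonnegative entries, H\"older's inequality gives
$\langle\one,Z^j\one\rangle\le\sum_i(Z\one)_i^j$. The limit of the $j$th moment
is thus at most $\E(c+(1+r)d)^j$ in modulus, where $d$ is Poisson of mean $c$.
Such moments determine a measure, so $\nu_+$ and $\nu_-$ have the same weak
limit. Take a continuous function $\phi$ equal to $1$ near $-\eta_0$ and with
compact support in $(-\infty,-\eta-\delta)$. Then w.h.p.
\[
\frac{\langle u_0,\sigma\rangle\langle u_0,\one\rangle}{n}
=\int\phi\,d\nu_+-\int\phi\,d\nu_-\longrightarrow0 .
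\]
By the Perron--Frobenius theorem we may take $u_0\ge0$, so that
$|\langle u_0,\sigma\rangle|\le\langle u_0,\one\rangle$. Hence
$\langle u_0,\sigma\rangle^2/n\to0$. \qed

\section{Scale-free networks}
\label{sec:power}

With power-law degrees, single vertices already locate the eigenvalues
precisely enough. This is why the edges can be arbitrary.

\begin{proof}[Proof of Theorem~\ref{thm:power}(a)]
Let $\tau=n^\epsilon$ and $m=\lfloor n^{\zeta-\epsilon}\rfloor+1$, and put
$y_j=\tau j^2$ for $1\le j\le m$. If a vertex has degree in
$[y_j,y_j+\sqrt{y_j}]$, its indicator vector $f$ satisfies
$\|(M-y_j)f\|\le C\sqrt{y_j}$, with $C=C(r)$. By (\ref{PL2}) and
Lemma~\ref{lem:count}, the interval with center $y_j$ and radius $2C\sqrt{y_j}$
holds $X_j\ge n^{1-o(1)}y_j^{1/2-\gamma}$ eigenvalues. These intervals are
disjoint. Since $y_m\le4n^{2\zeta-\epsilon}$, each $X_j$ is at least a fixed
power of $n$. So w.h.p.\ the projection of $x$ on each of these spectral
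subspaces has squared norm at least $X_j/2$.

Given $p$ of degree at most $k$, let $z_j$ minimize $|p|$ on the $j$th interval.
Then
\begin{equation}\label{sample}
\sum_jX_j\,p(z_j)^2\le2\|p(M)x\|^2,\qquad
z_j=\tau\big(j+O(\tau^{-1/2})\big)^2 .
\end{equation}
Fix $R$ and let $|y|\le R$. Lagrange's formula reads
$p(y)=\sum_j\Lambda_jp(z_j)$, where $\Lambda_j=\prod_{i\ne j}(z_i-y)/(z_i-z_j)$.
Replacing all $z_i$ by $\tau i^2$ and $y$ by $0$ changes the $i$th factor by a
relative amount $O(\tau^{-1/2}(1/i+1/|i-j|))$. These amounts sum to
$O(\tau^{-1/2}\log n)=o(1)$. Therefore
\[
|\Lambda_j|=(1+o(1))\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}
=\frac{(2+o(1))\,m!^2}{(m-j)!\,(m+j)!}\le3e^{-j^2/(2m)} ,
\]
and
\[
\sum_j\frac{\Lambda_j^2}{X_j}
\le n^{-1+o(1)}\tau^{\gamma}\sum_jj^{2\gamma-1}e^{-j^2/m}
\le n^{-1+o(1)}(\tau m)^\gamma\le n^{\gamma\zeta-1+o(1)} .
\]
Since $\gamma\zeta<3/5$, the Cauchy--Schwarz inequality and (\ref{sample}) give
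(\ref{key}) on $[-R,R]$, with $\kappa=1/6$. Lemma~\ref{lem:lev} now applies to
$u$, once $R\ge|\lambda|$, and to the component of $\sigma/\sqrt n$ in
$[-R,R]$. The rest of $\sigma/\sqrt n$ has norm at most
$\|M\sigma\|/(R\sqrt n)=O(1/R)$, because $\sum_id_i^2=O(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}(b)]
As in \cite{AL}, we spend one root on each very large eigenvalue. The principal
submatrix of $M$ on the vertices of degree below $n^{2\zeta}$ has norm at most
$\Theta=Cn^{2\zeta}$, with $C=C(r)$. By interlacing and (\ref{PL1}), $M$ has at
most $n^{1-2\zeta(\gamma-1)+o(1)}=n^{\zeta+o(1)}$ eigenvalues above $\Theta$.

Let $p_0(y)$ be the product of $(\theta_i-y)/(\theta_i-\lambda)$ over these
eigenvalues and over those below $\lambda$. Then $p_0(\lambda)=1$. On
$[\lambda,\Theta]$ the factors of the first kind lie in $[0,1]$, and the $O(1)$
factors of the second kind are $O(\Theta)$. So $|p_0|\le n^{C'}$ there, for a
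constant $C'$. Let $g$ be a constant lower bound for the gap at $\lambda$.
Multiply $p_0$ by a Chebyshev polynomial for $[\lambda+g,\Theta]$, normalized to
be $1$ at $\lambda$. By (\ref{cheb}), degree $O(\sqrt\Theta\log n)$ makes this
factor at most $n^{-C'-1}$ on that interval. The product $p$ has degree at most
$n^{\zeta+o(1)}$, and $\|p(M)x-\langle u,x\rangle u\|\le\|x\|/n\to0$. As
$\langle u,x\rangle$ is a standard Gaussian, $\|\Pi u\|\to1$.
\end{proof}

\section{Other symmetric operators}
\label{sec:other}

\subsection{Preconditioning}

Theorem~\ref{thm:sbm}(a) does not apply to algorithms that also divide by the
degrees, and such algorithms escape it. To see this, we use the link between the
Bethe Hessian and regularized Laplacians \cite{DCT}. Fix $t>c$. W.h.p.\ the
spectral radius of $B$ is less than $t$. By the Ihara--Bass formula, $H(z)$ is
then nonsingular for real $|z|\ge t$, and so $H(\pm t)$ are positive definite
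\cite{SKZ}. With $Z=D+(t^2-1)I$ and $A_Z=Z^{-1/2}AZ^{-1/2}$, this gives
$\|A_Z\|\le1/t$. Hence the series
\[
\big(H(\pm r)+(t^2-c)I\big)^{-1}=Z^{-1/2}\sum_{j\ge0}(\pm rA_Z)^jZ^{-1/2}
\]
converges geometrically. A truncation of fixed length is a bounded symmetric
matrix with an isolated eigenvalue, whose eigenvector is as close to $u_*$ as we
wish. Thus $O(\log n)$ multiplications by $A$ and by diagonal matrices give
$u_*$ to any fixed accuracy. This recovers the order of magnitude of $k_B$.
Theorem~\ref{thm:local} concerns what is left to gain in the rate.

\subsection{Proof of Theorem~\ref{thm:local}}

The computation is of the kind used for linear reconstruction on trees
\cite{EKPS}. Put $\vartheta=\mu/c$ and $s=|\mu|/\sqrt c$, so that
$c\vartheta^2=s^2>1$. The SBM converges locally to a Poisson Galton--Watson tree
of mean $c$, with root $o$. Given the tree, the labels form a symmetric Markov
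chain with correlation $\vartheta$ along each edge. The rule defines a bounded
self-adjoint operator on the tree, which we also call $M$. The limiting spectral
distribution is the expectation of its spectral measure at $o$, so this measure
is almost surely supported on $S$.

Let $p$ have degree $k\ge1$ and $\max_S|p|\le1$. The vector $f=p(M)\delta_o$ has
$\|f\|\le1$, is supported within distance $k$ of $o$, and does not depend on the
labels. By local convergence,
\begin{equation}\label{loc}
q^2p(\lambda)^2\le\lim_{n\to\infty}\frac{\|p(M)\sigma\|^2}{n}
=\E\Big(\sum_vf_v\sigma_v\Big)^2 .
\end{equation}
Let $\iota_o=\sigma_o$, and let $\iota_z=\sigma_z-\vartheta\sigma_{z'}$ for a
vertex $z$ with parent $z'$. Given the tree, these variables are orthogonal, with
second moment at most $1$. Write $z\preceq v$ if $z$ lies on the path from $o$
to $v$, and $|v|$ for the depth of $v$. Then
$\sigma_v=\sum_{z\preceq v}\vartheta^{|v|-|z|}\iota_z$. Let $N_j(z)$ count the
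descendants of $z$ at distance $j$, and put
$\Xi=\max_{|z|\le k}\sup_jN_j(z)/c^j$. Given the tree, the second moment in
(\ref{loc}) is at most
\[
\sum_{|z|\le k}\Big(\sum_{v\succeq z}\vartheta^{|v|-|z|}f_v\Big)^2
\le\sum_{|z|\le k}\Big(\sum_{j\le k}\vartheta^{2j}N_j(z)\Big)
\sum_{v\succeq z}f_v^2
\le(k+1)^2s^{2k}\,\Xi .
\]
The variable $\sup_jN_j(o)/c^j$ has an exponential tail \cite{BLM}, and the
expected number of vertices with $|z|\le k$ is $O(c^k)$. A union bound gives
$\E\,\Xi=O(k)$. Thus $q^2p(\lambda)^2\le Ck^3s^{2k}$, with $C$ independent of
$p$. Apply this to $p^j$, take $2j$th roots and let $j\to\infty$. We obtain
$|p(\lambda)|\le s^k$, and (\ref{speed}) follows by scaling. \qed

\section{Conclusion and perspectives}

The Bethe Hessian matches the detection threshold of the non-backtracking
operator in the block model, but under unpreconditioned Krylov methods it does
not match its speed. With Poisson degrees the ratio grows very slowly, so our
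results do not conflict with a practical advantage on graphs of moderate size.
With power-law degrees the number of iterations is a power of $n$ on every
graph. This suggests that the Bethe Hessian should be preconditioned by the
degrees whenever they are broadly distributed.

Two questions remain. Our proof of Theorem~\ref{thm:sbm}(a) uses pendant trees,
so it does not cover the Bethe Hessian of the $2$-core, where we expect the same
law with a different $\eta$. We also do not know whether the factor
$|\mu|/\sqrt c$ in Theorem~\ref{thm:local} can be approached by bounded local
rules, or whether symmetry always loses a fixed part of the rate.

\end{document}
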